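# How Far the Simplex-to-Simplex Model Extends to Mini-Batches: A Sharp Threshold in the Number of Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

In full-batch supervised contrastive learning (SupCL), the optimal embeddings follow the Simplex-to-Simplex Embedding Model (SSEM) of Lee, Oh, Lee and Sohn. Their formulas have been applied to mini-batch training by replacing the class size with the per-class batch size. We determine how far this extension is valid. Suppose that a large dataset is reshuffled into class-balanced batches of size $B$ for $E$ epochs. If $E<B$, then with high probability every minimizer of the average loss is exactly the optimal SSEM on every batch. If $E>B$, only a collapsed embedding can be an SSEM on every batch, and we prove a lower bound on the loss that is asymptotically attained. We also find the limiting range of optimal within-class variances and the exact threshold for class collapse. Beyond $B$ epochs and at high temperature, balanced sampling collapses the classes even under the purely self-supervised loss.

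## 1 INTRODUCTION

Supervised contrastive learning pulls together the embeddings of instances that share a label (Khosla et al., 2020). At its optimum each class shrinks to a point (Graf et al., 2021). This is called *class collapse*, and a self-supervised term is often added to prevent it. Lee et al. (2025a) solved the resulting problem in the full-batch setting. They showed that the minimizer belongs to a one-parameter family, the SSEM, and computed its variance and its collapse threshold.

However, training uses mini-batches. To compare their theory with CIFAR-10 experiments, Lee et al. (2025a, Sec. 6.2) substitute the per-class batch size for the class size. This step is not proved. It treats the batches as separate problems, although every instance appears in one batch per epoch and must use the same embedding in all of them. It also identifies the variance inside a batch with the variance over the dataset.

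We find the limits of both assumptions. Our contributions are as follows.

- In Sec. 4, we show that the SSEM can be realized on all batches at once for fewer than $B$ epochs of reshuffling, where $B$ is the batch size. For more than $B$ epochs this is impossible without collapse, and we give a sharp lower bound on the loss.
- In Sec. 5, we compute the optimal within-class variances and the collapse threshold. The substituted variance first fails when the number of epochs exceeds the *per-class* batch size. The substituted threshold first fails when it exceeds $B$.
- In Sec. 6, we evaluate the formulas to show which corrections are large.

## 2 RELATED WORK

**Optimal Embeddings in SupCL.** Chen et al. (2022) proved that a class-conditional term can make collapse suboptimal. Lee et al. (2025a), the closest work to ours, identified the minimizers of the loss studied here when there is a single batch. Vock et al. (2026) treat more general weightings of the pairs. None of these results concerns the compatibility of optima on overlapping batches.

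**Mini-Batch Contrastive Learning.** For self-supervised losses, two extreme schedules are understood: one fixed partition (Lee et al., 2025b) and the collection of all batches (Cho et al., 2024). Koromilas et al. (2024) compare single-batch and asymptotic optima. Kini et al. (2023) study general batch collections for the purely supervised loss with nonnegative embeddings, where a collapsed embedding is optimal on every batch. We solve the case of $E$ independent shuffles, which lies between the two extremes. To our knowledge, the threshold $E=B$ is new even for the self-supervised loss.

**Semidefinite Programs on Random Graphs.** Matching a spectral bound with a wave on the covering tree is an established strategy (Csóka et al., 2015; Banks et al., 2019; Deshpande et al., 2019; Mohanty et al., 2020), and we use it for the limiting loss. The region in Lemma A.3 is a dual form of known norm formulas for free operators (Lehner, 2001; Belinschi et al., 2012). Exact attainment needs a further argument, because the prescribed Gram matrices are singular and short cycles cannot be discarded.

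Our spectral input is a strong convergence statement in the sense of Bordenave and Collins (2019). Barbieri and Jezernik (2026) prove one for uniformly random actions of free products of finite groups. Class-balanced shuffles have a different law, so we prove the version we need by the method of Chen et al. (2024).

## 3 PROBLEM FORMULATION

There are $m\ge2$ classes with $n$ instances each. The set of instances is $X$, and $N=mn$. Each instance has $p\ge1$ views, and each view has a freely chosen unit embedding in $\mathbb R^d$. We write $U$ for the collection of embeddings and assume $d\ge N$. The lower bounds on the loss hold for every $d$.

The *within-class variance* $V(U)$ is the mean squared distance from an embedding to the mean of its class, taken over the whole dataset. Class collapse means $V(U)=0$.

A *batch* contains $k\ge2$ instances of each class, where $k$ divides $n$. Its size is $B=mk$. An *epoch* is a partition of $X$ into batches, and a *schedule* $\mathcal S$ is a list of $E$ epochs. For a batch $b$ with embeddings $U_b$, consider

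$$-\log\frac{\exp(u^\top v/\tau)}{\sum_{w\in U_b}\exp(u^\top w/\tau)},\qquad u,v\in U_b .$$

Let $\mathcal L_{\rm Sup}(U_b)$ be its average over pairs of views of distinct instances of the same class. Let $\mathcal L_{\rm Self}(U_b)$ be its average over pairs of views of the same instance, including $u=v$. For $\alpha\in[0,1]$ and $\tau>0$, we minimize

$$\mathcal L_{\mathcal S}(U)=\frac{B}{EN}\sum_{b\in\mathcal S}\Big[(1-\alpha)\mathcal L_{\rm Sup}(U_b)+\alpha\mathcal L_{\rm Self}(U_b)\Big].$$

For $n=k$ this is the loss of Lee et al. (2025a).

A schedule is *reshuffled* if its epochs are independent and uniformly random. For such schedules we fix $m$, $k$ and $E\ge3$, and "w.h.p." means with probability tending to one as $n\to\infty$.

## 4 OPTIMAL EMBEDDING

We first bound the loss for an arbitrary schedule, and then show that the bound is asymptotically sharp under reshuffling.

### 4.1 A Lower Bound for Every Schedule

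**Definition 1 (SSEM; Lee et al., 2025a).** The embeddings of a batch form an SSEM with parameter $\delta$ if the views of each instance coincide and distinct instances have inner product

$$1-\frac{\delta^2B}{B-1}\quad\text{(same class)},\qquad -\frac1{m-1}+\frac{\delta^2(B-m)}{(m-1)(B-1)}\quad\text{(different classes)}.$$

An SSEM has centroid zero and within-class variance $\delta^2(B-m)/(B-1)$. To allow a nonzero centroid, define

$$\ell(s,t)=\log p+\log\Big(1+(k-1)e^{-\frac{kt}{(k-1)\tau}}+(B-k)e^{\frac{ms+t-m}{(m-1)\tau}}\Big)+\frac{(1-\alpha)kt}{(k-1)\tau}.$$

Here $s$ stands for the squared norm of the batch centroid, and $t$ for the within-class variance inside the batch. The function $\ell$ is strictly increasing in $s$.

For $\rho\ge0$, the function $\ell_\rho(t)=\ell(\rho t,t)$ is strictly convex and tends to infinity. Let $t_\rho$ be its minimizer on $[0,\infty)$, and put $\Lambda(\rho)=\ell_\rho(t_\rho)$.

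In this notation, Theorem 1 of Lee et al. (2025a) says that the optimum on one batch is the SSEM with
$$\delta_\star^2=t_0\,\frac{B-1}{B-m}\le1 .$$
The substitution therefore predicts loss $\Lambda(0)$ and variance $t_0$.

Several batches constrain one another because spreading a class can move their centroids. For a batch $b$, let $P_0,P_1,P_2$ be the orthogonal projections of $\mathbb R^b$ onto, respectively, the constant vectors, the class-constant vectors of sum zero, and the vectors of sum zero on each class. Let $P_{e,j}$ act as $P_j$ on every batch of epoch $e$, and set $A_j=\frac1E\sum_eP_{e,j}$.

**Definition 2 (Drift Ratio).** The drift ratio of a schedule is

$$\rho(\mathcal S)=\min\left\{\frac{f^\top A_0f}{f^\top A_2f}:\ f\in\mathbb R^X,\ f^\top A_2f>0\right\}.$$

It is the least mean squared displacement of the batch centroids per unit of within-class spread.

**Proposition 1 (Lower Bound).** *Every schedule and every $U$ satisfy*
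$$\mathcal L_{\mathcal S}(U)\ge\Lambda(\rho(\mathcal S))\ge\Lambda(0).$$
*The value $\Lambda(0)$ is attained exactly when $U$ is the SSEM with parameter $\delta_\star$ on every batch.*

The proof is in Appendix A.1.

### 4.2 The Threshold at $B$ Epochs

**Theorem 1 (Range of Validity of SSEM).** *Let $\mathcal S$ be reshuffled.*

1. *If $E<B$, then w.h.p., for all $\alpha$ and $\tau$, every minimizer of $\mathcal L_{\mathcal S}$ is exactly the SSEM with parameter $\delta_\star$ on every batch.*
2. *If $E>B$, then w.h.p. every $U$ that is an SSEM on every batch has $V(U)=0$, even if the parameter may depend on the batch.*

For $\alpha=1$, the first part says that one set of unit vectors forms a regular simplex on all $EN/B$ batches. Equivalently, the graph of pairs sharing a batch has strict vector chromatic number exactly $B$.

To describe the loss beyond the threshold, put $D=B-m+1$ and

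$$\rho_E=\begin{cases}0,&E\le B,\\[2pt] \tan^2\!\Big(\arcsin\sqrt{\tfrac1D}-\arcsin\sqrt{\tfrac{B}{ED}}\Big),&E>B.\end{cases}\tag{1}$$

**Theorem 2 (Sharp Lower Bound).** *For a reshuffled schedule,*
$$\rho(\mathcal S)\to\rho_E\qquad\text{and}\qquad\min_U\mathcal L_{\mathcal S}(U)\to\Lambda(\rho_E)$$
*in probability. If $t_0>0$, then $\Lambda(\rho_E)>\Lambda(0)$ if and only if $E>B$.*

Theorem 1(1) is proved in Appendix A.5. Theorem 1(2) and Theorem 2 are proved in Appendix A.4.

**Remark 1.** Some assumption on the schedule is necessary in Theorem 1(2). Split each class once into $k$ equal shards, and let every batch take one instance from each shard. Assigning one SSEM vector to each of the $B$ shards gives loss $\Lambda(0)$ and variance $t_0$ for any number of epochs.

## 5 VARIANCE AND CLASS COLLAPSE

### 5.1 Variance of Optimal Embeddings

The geometry of the batches does not always determine $V(U)$, because the mean of a class can vary between batches. For $E\le B$, define $\theta,\phi\in[0,\pi/4)$ by

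$$\sin^2\theta=\frac{m-1}{B-1},\qquad\sin^2\phi=\frac{B-E}{E(B-1)},$$

and let

$$\mathcal V_E=\left[\frac{t_0}{\cos^2(\max\{\theta-\phi,0\})},\ \min\Big\{1,\frac{t_0}{\cos^2(\theta+\phi)}\Big\}\right].\tag{2}$$

For $E>B$, let $\mathcal V_E$ consist of the single point

$$t_{\rho_E}\,\frac{B(E-1)(1+\rho_E)}{ED-B}.\tag{3}$$

**Theorem 3 (Optimal Variances).** *Let $\mathcal S$ be reshuffled and let $\varepsilon>0$.*

1. *For each $V\in\mathcal V_E$, w.h.p. some $U$ has loss within $\varepsilon$ of the minimum and $|V(U)-V|\le\varepsilon$.*
2. *There is $\varepsilon'>0$ such that w.h.p. every $U$ with loss within $\varepsilon'$ of the minimum has $V(U)$ within $\varepsilon$ of $\mathcal V_E$.*

The proof is in Appendix A.4. Since $\phi\ge\theta$ exactly when $E\le k$, there are three regimes when $t_0>0$.

- For $E\le k$, the predicted variance $t_0$ is the left endpoint of an interval of asymptotically optimal values.
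- For $k<E<B$, the whole interval lies strictly above $t_0$, although every batch of a minimizer is exactly the predicted SSEM.
- For $E\ge B$, the loss determines the limiting variance. At $E=B$ it equals $\delta_\star^2$.

### 5.2 The Exact Collapse Threshold

Call a schedule *connected* if any two instances of a class are linked by a chain of instances of that class in which consecutive ones share a batch. Reshuffled schedules are connected w.h.p. (Appendix A.4). The next result, proved in Appendix A.1, holds at every finite size.

**Theorem 4 (Collapse Threshold).** *Let $\mathcal S$ be connected, let $Q=\exp\big(\frac{m}{(m-1)\tau}\big)$, and put*

$$\alpha_c=\frac{B-1+Q+(B-m)\rho(\mathcal S)}{B-k+kQ}.\tag{4}$$

*If $\alpha\le\alpha_c$, every minimizer has $V(U)=0$. If $\alpha>\alpha_c$, every minimizer has $V(U)>0$. Moreover,*
$$0\le(B-m)\rho(\mathcal S)\le1-\frac kn .$$
*The left bound is attained whenever $E\le B$. The right bound is attained when all batches occur equally often.*

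With $\rho(\mathcal S)=0$, (4) is the threshold of Lee et al. (2025a, Theorem 2) with $k$ in place of $n$. Thus no connected schedule improves on their threshold, and every connected schedule of at most $B$ epochs attains it. By Theorem 2, reshuffling for $B+1$ epochs already raises it.

**Remark 2.** In the full-batch problem, $\alpha=1$ always prevents collapse. Here $\alpha_c\ge1$ whenever $Q\le1+m\rho(\mathcal S)$. So if $E>B$ and
$$\tau>\frac{m}{(m-1)\log(1+m\rho_E)},$$
then w.h.p. the classes collapse for every $\alpha$. At $\alpha=1$ the labels enter only through the sampler.

## 6 NUMERICAL EXAMPLES

The following values come from the formulas above. No model was trained.

**Few Instances per Class.** For $m=100$ and $k=2$, (2) gives the following ratios of optimal to predicted variance, subject to the cap $V\le1$.

| $E$ | 10 | 50 | 100 | 200 |
|---|---|---|---|---|
| $V/t_0$ | 1.26 to 4.80 | 1.60 to 2.63 | 1.74 to 2.32 | 1.99 |

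**Many Instances per Class.** The CIFAR-10 runs of Lee et al. (2025a) use $m=10$, $E=1000$ and $B=100,500,2000$, which fall on both sides of the threshold. The values of $(B-m)\rho_E$ are about $0.47$, $0.09$ and $0$. For $B=2000$, all of $\mathcal V_E$ is within 1% of $t_0$. The shift in (4) is at most $1/(kQ)$, which is negligible at $\tau=0.1$. These values are consistent with the agreement they report.

## 7 CONCLUSION

Under class-balanced reshuffling, the SSEM describes every batch exactly for fewer than $B$ epochs. For more than $B$ epochs it cannot do so without collapse, and the drift ratio (1) gives the corrected loss, variance and collapse threshold. The variance prediction fails earlier, after $B/m$ epochs.

These results concern global optimization of the averaged loss, not the trajectory of stochastic gradient descent. Theorems 1–3 keep $B$ and $E$ fixed as the dataset grows. At $E=B$ we determine the limiting loss and variance, but not whether $\Lambda(0)$ is attained exactly.

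## A PROOFS

Let $\mathcal H\subset\mathbb R^X$ consist of the vectors with sum zero on each class. Each $P_{e,j}$ preserves $\mathcal H$ and $\mathcal H^\perp$. The operator $A_2$ vanishes on $\mathcal H^\perp$, and the schedule is connected exactly when $\ker A_2=\mathcal H^\perp$.

Fix a regular simplex of $m$ unit vectors, and let $z_x$ be the vertex assigned to the class of $x$.

### A.1 Arbitrary Schedules

**Proof of Proposition 1.** Let $\bar U$ be the $N\times d$ matrix whose rows are the means of the views of each instance. Put

$$\gamma=1-\tfrac1N\|\bar U\|_F^2,\qquad s=\tfrac1N\operatorname{tr}(\bar U^\top A_0\bar U),\qquad t=\tfrac1N\operatorname{tr}(\bar U^\top A_2\bar U).$$

A pair of views in a batch has one of three types: same instance, distinct instances of the same class, or different classes. Let $\sigma_0,\sigma_1,\sigma_2$ be the average inner products of these types over the schedule. Expanding the traces gives

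$$\sigma_0=1-\gamma,\qquad t=\tfrac{k-1}k(\sigma_0-\sigma_1),\qquad Bs=\sigma_0+(k-1)\sigma_1+(B-k)\sigma_2 .$$

Hence $\sigma_2-\sigma_0=(m(s+\gamma)+t-m)/(m-1)$.

For each anchor, apply Jensen's inequality to the exponentials of each type. Then use the convexity of log-sum-exp to average over anchors and batches. This gives

$$\begin{aligned}\mathcal L_{\mathcal S}(U)&\ge\log p+\log\big(e^{\sigma_0/\tau}+(k-1)e^{\sigma_1/\tau}+(B-k)e^{\sigma_2/\tau}\big)-\frac{\alpha\sigma_0+(1-\alpha)\sigma_1}\tau\\&=\ell(s+\gamma,t).\end{aligned}\tag{5}$$

Equality holds if the inner products are constant on each type. When $\gamma=0$ the converse also holds, because both $\exp$ and $(x,y)\mapsto\log(1+(k-1)e^x+(B-k)e^y)$ are strictly convex.

Since $s\ge\rho(\mathcal S)t$ and $\gamma\ge0$, the lower bound follows. Loss $\Lambda(0)$ is equivalent to $s=\gamma=0$, $t=t_0$ and equality in (5). These conditions describe the stated SSEM. ∎

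**Proof of Theorem 4.** Write $\rho=\rho(\mathcal S)$, and let $Z(t)$ be the argument of the second logarithm in $\ell_\rho(t)$. Then

$$\tau\ell_\rho'(t)=\frac{k}{Z(t)}\Big[(1+m\rho)e^{\frac{m\rho t+t-m}{(m-1)\tau}}-e^{-\frac{kt}{(k-1)\tau}}\Big]+\frac{(1-\alpha)k}{k-1}.\tag{6}$$

Thus $\ell'_\rho(0)<0$ if and only if $\alpha>\alpha_c$.

If $\alpha\le\alpha_c$, then $t_\rho=0$, and the embedding $u_x=z_x$ attains the lower bound $\ell(0,0)$. By (5), every minimizer has $t=\gamma=0$. Connectedness gives $V(U)=0$.

If $\alpha>\alpha_c$, let $f$ attain the minimum in Definition 2. Such an $f$ exists by compactness on the orthogonal complement of $\ker(A_0+A_2)$. Give all views of $x$ the embedding
$$\big(\sqrt{1-\varepsilon f_x^2}\;z_x,\ \sqrt\varepsilon f_x\big).$$
Then $s=\varepsilon f^\top A_0f/N+O(\varepsilon^2)$ and $t=\varepsilon f^\top A_2f/N+O(\varepsilon^2)$.

Regard the inner products between distinct instances as free real variables. The gap in (5) is a smooth nonnegative function of them that vanishes at $\varepsilon=0$, so it is $O(\varepsilon^2)$. The loss is therefore
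$$\ell(0,0)+\varepsilon\,\ell_\rho'(0)\,f^\top A_2f/N+O(\varepsilon^2),$$
which is below $\ell(0,0)$ for small $\varepsilon$. By (5), every collapsed embedding has loss at least $\ell(0,0)$.

Let $M$ be the batch–instance incidence matrix, so that $M^\top M=EBA_0$. The rows of each epoch sum to $\mathbf 1$, and hence $\operatorname{rank}M\le1+E(N/B-1)$. For $E\le B$ this gives
$$\dim\ker A_0\ge B-1>m=\dim\ker A_2,$$
so $\rho=0$.

Finally, taking traces of $A_0\succeq\rho A_2$ on $\mathcal H$ gives $n/k-1\ge\rho\,(n/k)(B-m)$, which is the upper bound. If all batches occur equally often, the entries of $A_0$ and $A_2$ depend only on the type of the pair. Both operators are then scalar on $\mathcal H$, and equality holds. ∎

### A.2 Norms of Polynomials in the Shuffles

Let $G=\mathbb Z_m\times\mathbb Z_k$. Identify $X$ with $G\times[n/k]$, with the first coordinate giving the class. Translation is a free action of $G$ whose orbits are batches. Conjugating it by independent, uniformly random, class-preserving permutations produces the $E$ epochs.

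Thus the free product $\Gamma=G_1*\dots*G_E$ of $E$ copies of $G$ acts on $X$. A *letter* is a nonidentity element of a factor, and $|h|$ is the number of letters in the reduced word of $h$. Let $\chi:\Gamma\to\mathbb Z_m$ record the class shift. Write $\pi$ for the representation on $\mathcal H$, and $\lambda$ for the left regular representation. Then

$$\operatorname{tr}\pi(h)=\operatorname{fix}(h)-m\mathbf 1[\chi(h)=0].$$

Free products of finitely many finite groups have the rapid decay property (Haagerup, 1979; Jolissaint, 1990): there is $C$ such that

$$\|\lambda(\mathsf a)\|\le C(1+R)^C\|\mathsf a\|_2\quad\text{if $\mathsf a\in\mathbb R[\Gamma]$ is supported on words of length at most $R$.}\tag{7}$$

The following count adapts those of Nica (1994) and Puder and Zimhoni (2022).

**Lemma A.1.** *Let $d_q(y)=\prod_{j=0}^{q-1}(1-jy)^{m(E-1)}$. For $1\le|h|\le q\le n$,*
$$\mathbb E\operatorname{tr}\pi(h)=\frac{f(1/n)}{d_q(1/n)},$$
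*where $f$ is a polynomial of degree $O(q)$ that depends on $h$ and $q$ but not on $n$. The limit $\kappa(h)=f(0)$ is conjugation invariant, and $|\kappa|\le m$ on letters. If $h$ is cyclically reduced and $|h|\ge2$, then*
$$|\kappa(h)|\le m\cdot\#\{r\ge2:\ h\text{ is a word repeated $r$ times}\}.$$

*Proof.* A fixed point of $h$ gives a closed trajectory, with one step for each letter. Classify trajectories by their starting class and by which of their points coincide. Suppose a pattern has $J$ distinct points, with $J_i$ in class $i$. There are $\prod_i(n)_{J_i}$ choices of these points, where $(n)_j$ is the falling factorial.

The steps in $G_e$ split the points into $c_e$ components, counting isolated points. Shuffle $e$ places the points in $G\times[n/k]$ uniformly among $\prod_i(n)_{J_i}$ possibilities. The number of placements that obey these steps is either identically zero or a monic polynomial $p_e(n)$ of degree $c_e$. Indeed, one point of each component has $n$ possible positions and determines the rest. Collisions between components are removed by inclusion–exclusion, in which each term is zero or a lower power of $n$, up to sign.

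A feasible pattern therefore contributes
$$\frac{\prod_ep_e(n)}{\prod_i(n)_{J_i}^{E-1}}\sim n^{J+\sum_ec_e-EJ}.$$
The exponent is the number of nodes minus the number of edges in the connected bipartite graph that joins each point to its $E$ components. The trajectory is a closed non-backtracking walk in this graph, because each factor acts freely and $h$ is reduced. So the exponent is at most zero. Clearing denominators gives the rational form and the degree bound.

A letter has no fixed point, so $|\kappa|\le m$ on letters. Now let $h$ be cyclically reduced with $|h|\ge2$. If the exponent is zero, the graph has one cycle, and the walk goes around it some number $r$ of times. A letter is determined by its factor and its two endpoints, so $h$ is a word repeated $r$ times. The pattern is determined by $r$ and the starting class. The patterns with $r=1$ contribute $m\mathbf 1[\chi(h)=0]$, which cancels in the trace. ∎

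**Lemma A.2.** *For each $\mathsf a\in\mathbb R[\Gamma]$ and $\varepsilon>0$, w.h.p. $\|\pi(\mathsf a)\|\le\|\lambda(\mathsf a)\|+\varepsilon$.*

*Proof.* We follow Chen et al. (2024), with the reduction to nonnegative coefficients due to Magee and de la Salle (2024). Set $\kappa(1)=-m$ and extend $\kappa$ linearly. Constants may depend on the element considered.

*Step 1: growth of $\kappa$.* Let $\mathsf y$ have nonnegative coefficients and be supported on lengths at most $R$. We claim that

$$\sum_h|\kappa(h)|\,\mathsf y^j(h)\le Cj^5\|\lambda(\mathsf y)\|^j\qquad(j\ge1).\tag{8}$$

Let $\mathsf b$ be the sum of all words of length at most $R+1$, and put $F_i=\mathsf b\,\mathsf y^i\,\mathsf b$. Then $\|F_i\|_2\le C\|\lambda(\mathsf y)\|^i$.

An element that is not conjugate into a factor can be written as $h=gh'g^{-1}$, with $h'$ cyclically reduced. We can arrange that this expression is reduced, except possibly for a merger of two letters between $h'$ and $g^{-1}$. By Lemma A.1, it suffices to give weight $m$ to each expression $h'=v^r$ with $r\ge2$.

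The elements $g,gv,gv^2,gv^r$ lie within one letter of nested prefixes of $h$. If a product of words of length at most $R$ equals $h$, its partial products pass within distance $R$ of each prefix, in order. Hence

$$\mathsf y^j(h)\le\sum_{j_1+\dots+j_5=j}F_{j_1}(g)F_{j_2}(v)F_{j_3}(v)F_{j_4}(v^{r-2})F_{j_5}(g^{-1}).$$

Bound the fourth factor by $\|F_{j_4}\|_2$, and sum over $g$ and $v$ by Cauchy–Schwarz. There are at most $Rj$ relevant values of $r$, so these elements satisfy (8). The identity and the conjugates of letters are handled in the same way with the two factors $F_{j_1}(g)F_{j_2}(g^{-1})$.

*Step 2: interpolation.* Let $\mathsf a$ be self-adjoint and supported on lengths at most $R$. Let $\mu$ be the spectral measure of $\lambda(\mathsf a)$ at the identity. For a polynomial $\varphi$ of degree at most $q\ge1$, write $\|\varphi\|$ for its supremum norm on $[-\|\mathsf a\|_1,\|\mathsf a\|_1]$.

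By Lemma A.1, $n^{-1}\mathbb E\operatorname{tr}\varphi(\pi(\mathsf a))=\Phi(1/n)$ for multiples $n\ge Rq$ of $k$, where $\Phi=f/d_{Rq}$ and $\deg f\le Cq$. Moreover,
$$\Phi(0)=m\mu(\varphi),\qquad\Phi'(0)=\kappa(\varphi(\mathsf a)),\qquad|\Phi(1/n)|\le m\|\varphi\|.$$

Let $I=[0,1/(C_1q^2)]$, with $C_1$ large. On $I$ we have $\frac12\le d_{Rq}\le1$, and the admissible points $1/n$ leave gaps of at most $k|I|^2$. Markov's inequality
$$\|f'\|_I\le2(\deg f)^2\|f\|_I/|I|$$
then gives $\|f\|_I\le m\|\varphi\|+\frac12\|f\|_I$. Applying it again to $f$, $d_{Rq}$ and their derivatives yields $\|\Phi'\|_I\le Cq^4\|\varphi\|$ and $\|\Phi''\|_I\le Cq^8\|\varphi\|$. Therefore

$$|\kappa(\varphi(\mathsf a))|\le Cq^4\|\varphi\|,\qquad\big|\mathbb E\operatorname{tr}\varphi(\pi(\mathsf a))-N\mu(\varphi)-\kappa(\varphi(\mathsf a))\big|\le\frac{Cq^8\|\varphi\|}n .$$

The second bound is Taylor's theorem when $1/n\in I$. Otherwise it follows from the first bound and $n\le C_1q^2$.

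*Step 3: smooth test functions.* The Chebyshev coefficients of a smooth function decay faster than any power. So $\varphi\mapsto\kappa(\varphi(\mathsf a))$ extends to a compactly supported distribution, and the error above is $O_\varphi(1/n)$ for smooth $\varphi$.

A compactly supported distribution with moments $m_j$ is supported in $[-\varrho,\varrho]$, where $\varrho=\limsup|m_j|^{1/j}$ (Chen et al., 2024, Lemma 4.9). By (8), we have $\varrho\le K:=\|\lambda(|\mathsf a|)\|$, with absolute values taken coefficientwise. The measure $\mu$ is also supported in $[-K,K]$.

Choose a smooth $\varphi\ge0$ that vanishes near $[-K,K]$ and equals one outside $(-K-\varepsilon,K+\varepsilon)$. Then $\mathbb E\operatorname{tr}\varphi(\pi(\mathsf a))=O(1/n)$. Hence w.h.p. $\|\pi(\mathsf a)\|\le\|\lambda(|\mathsf a|)\|+\varepsilon$.

For general $\mathsf a$, apply this to $(\mathsf a^*\mathsf a)^j$. By (7),
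$$\|\lambda(|(\mathsf a^*\mathsf a)^j|)\|\le Cj^C\|(\mathsf a^*\mathsf a)^j\|_2\le Cj^C\|\lambda(\mathsf a)\|^{2j}.$$
Take $2j$-th roots, with $j$ large and fixed. ∎

### A.3 The Attainable Profiles

The *profile* of a unit vector $f\in\mathcal H$ is the probability vector $w$ with entries $w_j=f^\top A_jf$. The diagonal entries of $P_0,P_1,P_2$ are
$$(\nu_0,\nu_1,\nu_2)=\tfrac1B(1,\ m-1,\ B-m).$$
For a probability vector $w$, put $F(w)=\sum_j\sqrt{\nu_jw_j}$, and define
$$\mathcal W_E=\{w:\ F(w)^2\ge1-1/E\}.$$
This set is compact and convex.

**Lemma A.3.** *Let $\mathcal S$ be reshuffled and let $\varepsilon>0$.*

1. *W.h.p. every profile is within $\varepsilon$ of $\mathcal W_E$.*
2. *Given $w\in\mathcal W_E$ and $V\in[0,1]$, w.h.p. there is an embedding for which $s$, $t$, $V(U)$ and $\mathcal L_{\mathcal S}(U)$ are within $\varepsilon$ of $Vw_0$, $Vw_2$, $V$ and $\ell(Vw_0,Vw_2)$, respectively.*

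*Proof.* The projection $P_j$ is given by a self-adjoint idempotent $\mathsf p_j\in\mathbb R[G]$. Namely, $\mathsf p_0$ averages over $G$, $\mathsf p_0+\mathsf p_1$ averages over $\mathbb Z_k$, and the three sum to the identity. We have $\mathsf p_j(1)=\|\mathsf p_j\|_2^2=\nu_j$. Write $\mathsf p_{e,j}$ for the copy in $G_e$.

(1) Let $f\in\ell^2(\Gamma)$ be a unit vector, and put $w_j=\frac1E\sum_e\|\lambda(\mathsf p_{e,j})f\|^2$. Each coset $G_eh$ has a unique representative $h$ that does not begin with a letter of $G_e$. By Cauchy–Schwarz,
$$|f(h)|\le\sum_j\sqrt{\nu_j}\,\big\|P_j(f|_{G_eh})\big\|.$$
Every $h$ is such a representative for at least $E-1$ values of $e$. Taking the $\ell^2$ norm over all pairs $(e,h)$ gives
$$\sqrt{E-1}\le\sum_j\sqrt{\nu_j}\sqrt{Ew_j},$$
so $w\in\mathcal W_E$.

By Lemma A.2, for each fixed $c\in[0,\infty)^3$, w.h.p. every profile satisfies $c\cdot w\le\max_{w'\in\mathcal W_E}c\cdot w'+\varepsilon$. Adding a constant to the entries of $c$ extends this to all $c\in\mathbb R^3$. A finite net of directions and convexity prove (1).

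(2) Since $F$ is concave and $F(\nu)=1$, we may assume by approximation that $F^2>1-1/E$, where $F=F(w)$. Put
$$\xi=F^{-1}\sum_j\sqrt{w_j/\nu_j}\;\mathsf p_j .$$
Then $\xi(1)=1$ and $\|\xi\|_2^2=F^{-2}$.

On reduced words define $f(g_1\cdots g_l)=\prod_i\xi(g_i)$. This function is square-summable because $(E-1)(F^{-2}-1)<1$. On every coset $G_eh$ it is a multiple of $\xi$. Hence

$$\frac{\langle f,\lambda(g)f\rangle}{\|f\|^2}=\sum_j\frac{w_j}{\nu_j}\mathsf p_j(g)\qquad(g\in G_e).\tag{9}$$

Truncate $f$ at a large fixed length $L$, normalize it, and set $v_x=\sum_hf(h)\,\mathbf e_{h^{-1}x}\in\mathbb R^X$, where $\mathbf e_y$ is a coordinate vector. By Lemma A.1, the expected number of instances fixed by a nontrivial word of length at most $2L+1$ is bounded. For those instances, set $v_x=\mathbf e_x$ instead.

All $v_x$ are unit vectors. By (9), w.h.p. their Gram matrix on all but $o(n)$ batches is as close as we wish to $\sum_j(w_j/\nu_j)P_j$. Each $v_x$ is orthogonal to all but boundedly many others, so the class means tend to zero.

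Give every view of $x$ the embedding $(\sqrt V\,v_x,\sqrt{1-V}\,z_x)$. These $N$ vectors span at most $N$ dimensions. The claims follow from continuity and the equality case of (5). ∎

### A.4 Proofs of Theorems 2, 3 and 1(2)

If $w_2=0$, then $F(w)^2\le\nu_0+\nu_1=1/k<1-1/E$. So $w_2$ is bounded away from zero on $\mathcal W_E$. By Lemma A.3(1), the schedule is connected w.h.p.

**The least ratio $w_0/w_2$.** Write $(\sqrt{w_0},\sqrt{w_2})=r(\sin\psi,\cos\psi)$. Put $c=\nu_0+\nu_2=D/B$ and $\psi_0=\arcsin\sqrt{1/D}$. Then

$$F(w)=r\sqrt c\,\cos(\psi-\psi_0)+\sqrt{1-r^2}\sqrt{\nu_1}\le\sqrt{1-c\sin^2(\psi-\psi_0)}.$$

Equality holds exactly when $(r,\sqrt{1-r^2})$ is proportional to $(\sqrt c\cos(\psi-\psi_0),\sqrt{\nu_1})$. Thus an angle $\psi\in[0,\pi/2]$ occurs in $\mathcal W_E$ if and only if $\sin^2(\psi-\psi_0)\le B/(ED)$. Since $w_0/w_2=\tan^2\psi$, its minimum is $\rho_E$.

For $E\ge B$, the minimizing profile $w^\star$ is unique. Its angle is $\psi=\psi_0-\psi_1$, where $\psi_1=\arcsin\sqrt{B/(ED)}$. The equality condition gives

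$$w_2^\star=\frac{c\cos^2\psi_1\cos^2\psi}{1-1/E}=\frac{ED-B}{B(E-1)(1+\rho_E)},\qquad\frac{w_2^\star/\nu_2}{w_1^\star/\nu_1}=\frac{\cos^2\psi_1\cos^2\psi}{\cos^2(\psi+\psi_1)}\ge1.$$

For $E<B$, let $w^\star$ be the profile obtained for $E=B$. It also belongs to $\mathcal W_E$.

**The constraint $V\le1$ does not change the minimum.** For the Gram matrix $\sum_j(w_j^\star/\nu_j)P_j$, we have
$$k(\sigma_1-\sigma_2)=w_1^\star/\nu_1-w_2^\star/\nu_2\le0.$$
At $\rho=\rho_E$ and $t=w_2^\star$, the bracket in (6) equals $(1+m\rho)e^{(\sigma_2-1)/\tau}-e^{(\sigma_1-1)/\tau}$, which is nonnegative. Hence $t_{\rho_E}\le w_2^\star$.

**Proof of Theorem 2.** The minimum in Definition 2 can be taken over $\mathcal H$. So Lemma A.3(1) gives $\rho(\mathcal S)\ge\rho_E-o(1)$ in probability. Part (2) with $w=w^\star$ and $V=1$, together with $s\ge\rho(\mathcal S)t$, gives the reverse bound.

Proposition 1 and the continuity of $\Lambda$ give the lower bound on the loss. Lemma A.3(2) with $w=w^\star$ and $V=t_{\rho_E}/w_2^\star$ matches it.

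Finally, for $\rho>0$,
$$\Lambda(\rho)\ge\ell(0,t_\rho)\ge\Lambda(0).$$
Equality throughout requires $t_\rho=0=t_0$. ∎

**Proof of Theorem 3.** Consider the set of $V\in[0,1]$ for which some $w\in\mathcal W_E$ satisfies

$$Vw_2=t_{\rho_E},\qquad Vw_0=\rho_Et_{\rho_E}.\tag{10}$$

We check that this set is $\mathcal V_E$. If $t_{\rho_E}=0$, both sets are $\{0\}$. Otherwise $w$ must minimize $w_0/w_2$, which gives (3) for $E>B$. For $E\le B$, write $w=(0,\sin^2\vartheta,\cos^2\vartheta)$ with $\vartheta\in[0,\pi/2]$. Then $F(w)=\sqrt{1-1/B}\,\cos(\vartheta-\theta)$, so $w\in\mathcal W_E$ exactly when $|\vartheta-\theta|\le\phi$. This gives (2).

Part (1) now follows from Lemma A.3(2) and Theorem 2.

For part (2), project the columns of $\bar U$ onto $\mathcal H$. Let $NV'$ be their total squared norm, and let $w$ be their average profile, weighted by squared norm. Take $w=\nu$ if $V'=0$. Then
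$$V(U)=\gamma+V',\qquad\mathcal L_{\mathcal S}(U)\ge\ell(V'w_0+\gamma,\,V'w_2).$$
By convexity and Lemma A.3(1), $w$ is w.h.p. close to $\mathcal W_E$, uniformly in $U$. For $(\gamma,V',w)\in[0,1]^2\times\mathcal W_E$, the right side attains its minimum $\Lambda(\rho_E)$ exactly when $\gamma=0$ and $(V',w)$ satisfies (10). Compactness and continuity finish the proof. ∎

**Proof of Theorem 1(2).** An SSEM on every batch gives $s=\gamma=0$. W.h.p. $\rho(\mathcal S)>0$, so $t=0$. Connectedness gives $V(U)=0$. ∎

### A.5 Exact Attainment Below $B$ Epochs

We now prove Theorem 1(1). Assume $E<B$, and put $\omega=(E-1)/(B-1)<1$. The first lemma is the analogue for shuffles of a gap estimate of Brito et al. (2022).

**Lemma A.4.** *There is $c_0>0$ such that w.h.p. every nonzero eigenvalue of $M^\top M$ is at least $c_0$.*

*Proof.* Let $\mathsf a_e=\sum_h(-1/(B-1))^{|h|}h$, summed over the words of length at most $L$ that do not begin with a letter of $G_e$. Right multiplication by $\mathsf p_{e',0}$ averages the coefficients over each coset $hG_{e'}$. These averages vanish, except on $G_e$ itself and on cosets whose shortest word has length $L$. Hence
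$$\mathsf a_e\mathsf p_{e',0}=\mathbf 1[e=e']\,\mathsf p_{e,0}+\mathsf r_{ee'},$$
where $\mathsf r_{ee'}$ is supported on lengths at most $L+1$ and $\|\mathsf r_{ee'}\|_2\le\omega^{L/2}$. By (7) and Lemma A.2, we can fix $L$ so that w.h.p. all $\|\pi(\mathsf r_{ee'})\|\le1/(2E)$.

Let $f\in\mathcal H$ be a unit eigenvector of $A_0$ with eigenvalue $\mu>0$. Put $f_e=P_{e,0}f/(E\mu)$, so that $f=\sum_ef_e$. Then
$$\pi(\mathsf a_e)f=f_e+\sum_{e'}\pi(\mathsf r_{ee'})f_{e'}.$$
Summing norms over $e$ gives $\sum_e\|f_e\|\le2\sum_e\|\mathsf a_e\|_1$. Since $\sum_e\|f_e\|^2=1/(E\mu)$, the eigenvalue $\mu$ is bounded below. On $\mathcal H^\perp$, the eigenvalues of $A_0$ are $0$ and $1$. ∎

Let $\mathcal T$ be the space of symmetric arrays $T_{xy}$, indexed by pairs sharing a batch (including $x=y$), such that $T_b\mathbf 1=0$ on every batch. Give it the maximum norm. Let $T^\circ\in\mathcal T$ have diagonal entries $1$ and other entries $-1/(B-1)$.

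**Lemma A.5.** *There is $r>0$ such that w.h.p. the following holds. For every $T\in\mathcal T$ with $\|T-T^\circ\|\le r$, some centered Gaussian vector in $\ker M$ has covariance within $r/2$ of $T$ on all pairs sharing a batch.*

**Proof of Theorem 1(1), given Lemma A.5.** Let $\mathcal F\subset\mathcal T$ consist of the restrictions of matrices $K\succeq0$ with $MK=0$. This set is convex. It is closed because the restriction records the diagonal of $K$.

Suppose $T^\circ\notin\mathcal F$. Then some linear functional $\Phi$ of norm one on $\mathcal T$ satisfies $\Phi<\Phi(T^\circ)$ on $\mathcal F$. Choose $T$ with $\|T-T^\circ\|=r$ and $\Phi(T)=\Phi(T^\circ)+r$. No point of $\mathcal F$ is within $r/2$ of $T$, which contradicts Lemma A.5.

So some $K\succeq0$ restricts to $T^\circ$. The Gram matrix with entries
$$\delta_\star^2K_{xy}+(1-\delta_\star^2)\,z_x^\top z_y$$
is then the optimal SSEM on every batch. Proposition 1 shows that every minimizer has this property. ∎

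**Proof of Lemma A.5.** We build a Gaussian vector by a local recursion and then project it onto $\ker M$. The construction uses a depth $L$ and a much larger integer $g$, both chosen at the end. The radius $r$ and the constants $C$ depend only on $m,k,E$.

*Step 1: short cycles.* Consider the bipartite incidence graph of instances and batches. Label each batch by its epoch and position. For a subgraph of fixed size, each node has $O(n)$ choices, and $j$ prescribed edges are all present with probability $O(n^{-j})$. So w.h.p. no connected subgraph on at most $4g$ nodes has more edges than nodes. We work on this event and on the event of Lemma A.4.

Call a cycle *short* if its length is at most $g$. Distinct short cycles are at distance more than $g$, and the radius-$g$ neighborhood of a short cycle contains no other cycle. We use the following terms.

- The batches on a short cycle, with all their instances, form a *core*.
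- A non-core batch that contains a core instance is a *rim batch*. It contains exactly one, called its *root*. Its other members are *rim instances*, and each of them lies in only one rim batch.
- All remaining batches are *regular*.

Follow all non-backtracking walks of length at most $2L+4$ from a non-core node, stopping at core instances. For large $g$, these walks form a tree that contains at most one rim batch and at most one core instance. We call this the *tree property*.

*Step 2: decomposing the targets.* For each non-core batch $b$ and each $x\in b$, we choose a weight $\beta_{b,x}$ and a vector $\xi_{b,x}\in\mathbb R^b$ of sum zero with $\xi_{b,x}(x)=1$.

On a regular batch, the other entries of $\xi_{b,x}$ are $-1/(B-1)$. On a rim batch with root $o$, take $\xi_{b,o}=T_b\mathbf e_o/T_{oo}$ and $\beta_{b,o}=1$. For $x\ne o$ in that batch, let $\xi_{b,x}$ vanish at $o$ and equal $-1/(B-2)$ on $b\setminus\{o,x\}$.

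Fix $\eta$ with
$$\frac1B<\eta<\frac{B(B-2)^2}{(E-1)(B-1)^3}.$$
This is possible because $E-1\le B-2$ and $B^2(B-2)>(B-1)^3$. For a rim instance $x$, put $\beta_{b,x}=(E-1)\eta$ in its rim batch and $\beta_{b,x}=1-\eta$ in its other batches. For every other non-core instance, put $\beta_{b,x}=1-1/E$. We claim that, for small $r$,

$$\sum_{b\ni x}(1-\beta_{b,x})=1\quad(x\text{ non-core}),\qquad R_b:=T_b-\sum_{x\in b}\beta_{b,x}T_{xx}\,\xi_{b,x}\xi_{b,x}^\top\succeq0.\tag{11}$$

The first identity is immediate. The matrix $R_b$ always annihilates $\mathbf 1$, and on a rim batch it also annihilates $\mathbf e_o$. Only finitely many weight patterns occur. By continuity, it suffices to prove positive definiteness on the complement of these vectors at $T=T^\circ$.

On a regular batch, $\sum_x\xi_{b,x}\xi_{b,x}^\top=\frac B{B-1}T_b^\circ$, and all weights are less than $1-1/B$. On a rim batch, let $S$ be the Gram matrix of a regular simplex on $b\setminus\{o\}$. There
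$$R_b=\Big(1-\frac1{(B-1)^2}-(E-1)\eta\,\frac{B-1}{B-2}\Big)S,$$
and the coefficient is positive by the choice of $\eta$. This proves (11).

*Step 3: sources.* Take independent vectors $\zeta_b\sim\mathcal N(0,R_b)$ on the non-core batches. On each core, construct an independent Gaussian vector $\zeta$ as follows.

For the instances on the cycle, use covariance $T_{xy}$ when $x=y$ or when $x,y$ are consecutive, and zero otherwise. Since $B\ge4$, this matrix is strictly diagonally dominant for small $r$. Given these values, complete each core batch independently according to the conditional law under $\mathcal N(0,T_b)$.

Then $\zeta$ has covariance $T_b$ on each core batch, and each of its coordinates is correlated with at most $C$ others. So the covariance matrix of all sources together has norm at most $C$.

*Step 4: recursion.* For each non-core batch $b$ and each $x\in b$, start from $I^0_{b,x}=0$. At a root, set $I^l_{b,o}=\zeta(o)$ for $l\ge1$. Define
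$$Y_b^l=\zeta_b+\sum_{x\in b}I^l_{b,x}\,\xi_{b,x},$$
and, for non-core $x$,
$$O^l_{b,x}=Y^l_b(x)-I^l_{b,x},\qquad I^{l+1}_{b,x}=\sum_{b'\ni x,\ b'\ne b}O^l_{b',x}.$$

The output is $Y(x)=\sum_{b\ni x}O^L_{b,x}$ for non-core $x$, and $Y(x)=\zeta(x)$ for core $x$. Put $\Delta_{b,x}=I^{L+1}_{b,x}-I^L_{b,x}$. On every non-core batch,

$$Y(x)=Y_b^L(x)+\Delta_{b,x},\qquad(MY)_b=\sum_{x\in b}\Delta_{b,x}.\tag{12}$$

The first identity also holds at a root, because $\zeta_b$ and the other vectors $\xi_{b,x}$ vanish there. On core batches, $(MY)_b=0$.

Unrolling the recursion gives

$$\Delta_{b,x}=\sum\Big(\prod_{i=1}^L\xi_{b_i,x_i}(x_{i-1})\Big)I^1_{b_L,x_L}.\tag{13}$$

The sum is over non-backtracking walks $b,x_0,b_1,x_1,\dots,b_L,x_L$ with $x_0=x$ and with $x_0,\dots,x_{L-1}$ non-core. There are at most $((E-1)(B-1))^L$ such walks. Each meets at most one rim batch, so its coefficient has absolute value at most $C(B-1)^{-L}$. By the tree property, the terms are independent. Therefore $\operatorname{Var}\Delta_{b,x}\le C\omega^L$.

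The tree property also makes the summands in each step of the recursion independent. For non-core $x$, the variances $v^l_{b,x}=\operatorname{Var}I^l_{b,x}$ thus satisfy

$$v^{l+1}_{b,x}=\sum_{b'\ni x,\ b'\ne b}\Big[R_{b'}(x,x)+\sum_{y\in b'\setminus\{x\}}\xi_{b',y}(x)^2\,v^l_{b',y}\Big].$$

At a root, $v^l_{b,o}=T_{oo}$ for $l\ge1$. By (11), the values $\beta_{b,x}T_{xx}$ form a fixed point of this recursion. The same count of walks gives $|v^L_{b,x}-\beta_{b,x}T_{xx}|\le C\omega^L$. Hence $\operatorname{Cov}Y_b^L=T_b+O(\omega^L)$, and (12) yields

$$|\operatorname{Cov}(Y(x),Y(y))-T_{xy}|\le C\omega^{L/2}\tag{14}$$

for all pairs sharing a batch.

*Step 5: a local bound on $MY$.* Let $a'$ be a vector supported on the batches within distance $R$ of one instance. If $g$ is large in terms of $R$ and $L$, we claim that

$$\operatorname{Var}\langle a',MY\rangle\le CL^2\omega^L\|a'\|^2.\tag{15}$$

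The ball of radius $R+2L+2$ around that instance has at most one cycle, which is short. Deleting the core batches leaves a forest that contains all relevant walks in (13).

Root each tree of this forest, and let $H_i(u,v)$ indicate that $u$ is the $i$-th ancestor of $v$. Then $\|H_i\|^2$ is the largest number of $i$-th generation descendants of a node, which is at most $C((E-1)(B-1))^{i/2}$. The indicator matrix of distance $2L$ is bounded entrywise by $\sum_{i=0}^{2L}H_i^\top H_{2L-i}$. Its norm is therefore at most $CL((E-1)(B-1))^{L/2}$.

By (12) and (13), $\langle a',MY\rangle$ is a linear combination of the variables $I^1_{b,x}$, with a coefficient vector of norm at most $CL\omega^{L/2}\|a'\|$. By Step 3, the covariance matrix of these variables has bounded norm. This proves (15).

*Step 6: projection.* Let $\widetilde Y$ be the orthogonal projection of $Y$ onto $\ker M$. Then
$$Y(x)-\widetilde Y(x)=\langle a,MY\rangle,\qquad a=(MM^\top)^+M\mathbf e_x,\qquad\|a\|\le c_0^{-1/2}.$$

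Given $\varepsilon\in(0,1)$, choose a polynomial $P$ with $|P(y)-1/y|\le\varepsilon$ on $[c_0,EB]$, and put $a'=P(MM^\top)M\mathbf e_x$. By Lemma A.4, $\|a-a'\|\le\varepsilon\sqrt E$. The vector $a'$ is supported within distance $R=2\deg P+1$ of $x$.

The recursion consists of $O(L)$ linear maps of bounded norm. So $\|\operatorname{Cov}(MY)\|$ is bounded in terms of $L$, independently of $g$ and $n$. Together with (15), this gives

$$\sqrt{\operatorname{Var}\big(Y(x)-\widetilde Y(x)\big)}\le CL\omega^{L/2}+C_L\,\varepsilon$$

for every $x$. Choose $L$ large, then $\varepsilon$ small, and finally $g$ large. By (14), the covariance of $\widetilde Y$ is within $r/2$ of $T$ on all pairs sharing a batch. None of these choices depends on $T$ or $n$. ∎
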